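\documentclass[reqno,a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\title{Mass transportation with minimum time\\ and constrained LQ cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}^n}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\g}{\gamma}

\begin{document}

\maketitle

\begin{abstract}
We solve Monge's problem for the minimum time function of any autonomous linear control system with any compact control set: if the initial measure is absolutely continuous and some transport plan has finite cost, then an optimal transport map exists. No controllability, normality or genericity is assumed. Under the same hypotheses on the measures, we obtain existence and uniqueness for fixed-time LQ costs with an arbitrary closed convex constraint on the control. Both results belong to a general theory with a convex superlinear control cost and a convex coercive penalty on the final time, where a convex state cost with bounded Hessian is allowed if the control cost is strongly convex. The proof rests on a measure contraction inequality, summed over disjoint time intervals, which holds although optimal trajectories may branch and merge.
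\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_1$ be probability measures on $\R^n$ and let $c:\R^n\times\R^n\to[0,+\infty]$ be lower semicontinuous. A \emph{transport plan} is a measure $\pi$ on $\R^n\times\R^n$ with marginals $\mu_0$ and $\mu_1$. It is \emph{optimal} if it minimizes $\int c\,d\pi$. Monge's problem asks for an optimal plan of the form $(\Id\times T)_\sharp\mu_0$, and such a $T$ is called an \emph{optimal transport map}. For absolutely continuous $\mu_0$, Brenier \cite{brenier} solved the problem with the cost $|x-y|^2$. The distance cost $|x-y|$ is more degenerate and required a long effort \cite{sudakov,eg,cfm,tw,ap}. Arbitrary norms were reached by Champion and De Pascale \cite{cdp}; see also \cite{akp,caravenna,bd}.

Each of these costs has a counterpart for a linear control system
\begin{equation}\label{system}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
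The counterpart of the quadratic cost is the LQ cost, with fixed final time and unconstrained control. Hindawi, Pomet and Rifford \cite{hpr} reduced it to Brenier's theorem, by a linear change of variables when the system is controllable and leaf by leaf when it is not (see also \cite{cgp,rsp}). The counterpart of the distance is the minimum time $\Tm(x,y)$ needed to go from $x$ to $y$ with controls in a compact set $K$. For $A=0$ and $B=\Id$, every norm arises in this way. For general $A$ and $B$, the function $\Tm$ can be discontinuous and infinite on large sets, and it need not satisfy the twist condition. To our knowledge, Monge's problem for $\Tm$ has remained unsolved, as has the LQ problem with a state cost and a constrained control.

We solve both problems, for absolutely continuous $\mu_0$ and finite transport cost. They are instances of the cost
\begin{equation}\label{cost}
c(x,y):=\inf\Bigl\{\phi(\tau)+\int_0^\tau\bigl(\ell(x(t))+g(u(t))\bigr)dt\ \Big|\ x(0)=x,\ x(\tau)=y\Bigr\},
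\end{equation}
where the infimum is over durations $\tau\ge0$ and solutions of (\ref{system}) with $u\in L^1([0,\tau];\R^m)$. The functions $\phi,\ell,g$ are convex, and $\phi$ and $g$ may take the value $+\infty$. We require $g$ to be strongly convex when $\ell\ne0$. The full hypotheses are in Section \ref{RESULTS}.

The existence theorems for control costs in \cite{al,fr} need local Lipschitz or semiconcavity properties, which (\ref{cost}) lacks in general. Free final times were treated by Bernard and Buffoni \cite{bb} for Tonelli Lagrangians, and by Ghoussoub, Kim and Palmer \cite{gkp} under hypotheses that make the cost finite and continuous. Sarker and Halder \cite{sh} consider a minimum time cost for a fully actuated system, with a finitely supported target and under a twist condition. When $\ell=0$ and the final time is $1$, the cost (\ref{cost}) is a convex function of $e^{-A}y-x$. That case belongs to the theory of translation invariant costs, developed by Jimenez and Santambrogio \cite{js} and by Bianchini and Bardelloni \cite{bibar}, who treat finite convex costs and indicate an extension to infinite values. Our contribution concerns free final times in the presence of a drift, and state costs. There the reduction to a translation invariant cost is not available.

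The proof uses no Kantorovich potential. As in \cite{ap,akp}, we select an optimal plan by means of a secondary cost. As in the work of Gigli \cite{gigli}, Rajala and Sturm \cite{rs}, and Cavalletti and Huesmann \cite{ch}, we show that splitting of mass would make two families of trajectories overlap, and that an exchange would then lower the cost. This scheme normally relies on non-branching or on a lower bound for the volume of interpolants. Both fail here: bang-bang trajectories branch, and they can collapse an open set onto a hypersurface arbitrarily early (Section \ref{DOUBLE}).

The new ingredient is to replace the position at a given time by the points
$$
x+\int\theta(t)\,e^{-tA}Bu(t)\,dt,\qquad 0\le\theta\le1,
$$
and to estimate several weights $\theta$ at once. For $\ell=0$, Proposition \ref{PROPmain} implies the following. Take $N$ disjoint time intervals, and perform $N$ experiments in which the controls of the selected plan act during just one interval. Then the total volume lost in all the experiments is at most $n$ times the initial volume, whatever $N$ is. A collapse may therefore occur, but it cannot be instantaneous. We measure the loss by the excess mass, a functional used by Rajala \cite{rajala}, and we obtain the estimate by discretizing the target, as in \cite{caravenna,cdp}.

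Section \ref{RESULTS} contains the statements and Section \ref{SPRE} the tools from optimal transport. The contraction inequality is proved in Section \ref{SCONTR} and the main results in Section \ref{SPROOF}. Section \ref{SEXAMPLES} is devoted to examples and Section \ref{SCOMMENTS} to some comments.

\section{Main results}\label{RESULTS}

\subsection{Assumptions}

The matrices $A$ and $B$ are arbitrary. We assume the following.
\begin{itemize}
\item[(H1)] $g:\R^m\to[0,+\infty]$ is convex, lower semicontinuous, not identically $+\infty$, and superlinear: $g(u)/|u|\to+\infty$ as $|u|\to\infty$.
\item[(H2)] $\phi:[0,\infty)\to[0,+\infty]$ is convex, lower semicontinuous, not identically $+\infty$, and $\phi(t)\to+\infty$ as $t\to\infty$.
\item[(H3)] $\ell:\R^n\to[0,\infty)$ is convex and of class $C^2$, with bounded Hessian. Either $\ell=0$, or $g$ is strongly convex, meaning that $g-\frac\alpha2|\cdot|^2$ is convex for some $\alpha>0$.
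\end{itemize}
Let $\iota_E$ be the function equal to $0$ on $E$ and to $+\infty$ elsewhere. A constraint $u\in K$ is imposed by adding $\iota_K$ to $g$. The choice $\phi=\iota_{\{1\}}$ fixes the final time, and $\phi=\iota_{[0,1]}$ imposes a deadline. Strict convexity is always understood on the set where a function is finite, so that $\iota_{\{1\}}$ is strictly convex. A trajectory is \emph{minimizing} if it realizes a finite infimum in (\ref{cost}). We write $\Leb$ for the Lebesgue measure, $|S|=\Leb(S)$, and $A^*$ for the transpose of $A$.

\subsection{Existence and uniqueness}

\begin{theorem}\label{THM1}
Assume (H1)--(H3). Let $\mu_0,\mu_1$ be probability measures on $\R^n$ such that $\mu_0\ll\Leb$ and some transport plan has finite cost for (\ref{cost}). Then there is an optimal transport map $T$.

Moreover, $T$ can be chosen together with a Borel feedback $\bar u:[0,\infty)\times\R^n\to\R^m$ so that, for $\mu_0$-almost every $x$, some minimizing trajectory from $x$ to $T(x)$ satisfies $u(t)=\bar u(t,x(t))$ for almost every $t$.
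\end{theorem}

\begin{theorem}\label{THM2}
Under the assumptions of Theorem \ref{THM1}, suppose that $\phi$ is strictly convex, and that any two minimizing trajectories with the same endpoints and the same duration have the same path $t\mapsto x(t)$. Then the optimal transport plan is unique.
\end{theorem}

The hypothesis on trajectories holds whenever $g$ is strictly convex, as one sees by averaging two controls.

\subsection{The minimum time case}

Let $K\subset\R^m$ be nonempty and compact. Let $\Tm(x,y)\in[0,+\infty]$ be the least time in which (\ref{system}) can be steered from $x$ to $y$ by a control with values in $K$.

\begin{corollary}\label{COR1}
Let $\mu_0,\mu_1$ be probability measures on $\R^n$ with $\mu_0\ll\Leb$, and let $1\le p\le\infty$. If the infimum of $\|\Tm\|_{L^p(\pi)}$ over all transport plans is finite, then it is attained by a transport map. If, in addition, $1<p<\infty$, $K$ is convex and time-optimal trajectories between given points are unique, then there is only one minimizing plan.
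\end{corollary}

The case $p=1$ is Monge's original problem, and $p=\infty$ concerns the time at which the last particle arrives. Time-optimal trajectories are unique for normal systems \cite[Chapter 2]{lm}, for instance for a controllable single-input system with $K=[-1,1]$. For such systems, the case $p=2$ is the analogue of the existence and uniqueness part of Brenier's theorem.

\subsection{The constrained LQ case}

Let $W\ge0$ and $U>0$ be symmetric matrices, and let $K\subset\R^m$ be nonempty, closed and convex. Consider the cost
\begin{equation}\label{costLQ}
c(x,y)=\inf\Bigl\{\frac12\int_0^1\bigl(\langle x(t),Wx(t)\rangle+\langle u(t),Uu(t)\rangle\bigr)dt\ \Big|\ u(t)\in K,\ x(0)=x,\ x(1)=y\Bigr\}.
\end{equation}
Let $\mathcal R$ be the set of points reachable from $0$ in time $1$ with controls in $K$.

\begin{corollary}\label{COR2}
Let $\mu_0,\mu_1$ be probability measures on $\R^n$ with $\mu_0\ll\Leb$. If some plan has finite cost for (\ref{costLQ}), then the optimal plan is unique and is induced by a map. When $K$ and the supports of $\mu_0,\mu_1$ are compact, a plan of finite cost exists if and only if
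\begin{equation}\label{hall}
\mu_0(E)\le\mu_1\bigl(e^AE+\mathcal R\bigr)\qquad\text{for every compact }E\subset\R^n .
\end{equation}
\end{corollary}

With $K=\R^m$, the first assertion gives the existence and uniqueness of optimal maps in both the controllable and the non-controllable cases of \cite{hpr}.

\section{Preliminaries in optimal transport theory}\label{SPRE}

\subsection{Dynamical plans}

We first remove $B$. The function $\tilde g(v):=\min\{g(u)\mid Bu=v\}$, equal to $+\infty$ outside the range of $B$, satisfies (H1) and is strongly convex if $g$ is. Where $\tilde g$ is finite, the minimum is attained at a Borel function $u_*(v)$. The system $\dot x=Ax+v$ with control cost $\tilde g$ has the same cost function and the same minimizing paths as the original one. Feedbacks are transferred by composition with $u_*$. So we assume from now on that $m=n$ and $B=\Id$; the directions missing from the range of $B$ now have infinite cost.

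We set $M:=\sup\|D^2\ell\|$. We take $\alpha=0$ if $\ell=0$, and $\alpha>0$ as in (H3) otherwise.

Call a function on $\R^n$ \emph{regular} if it is $C^2$ and superlinear, and its Hessian is bounded and everywhere positive definite. There is a regular function $\chi$ with $0\le\chi\le1+g$. Indeed, choose $\rho_k\ge1$ such that $g(u)\ge2^k|u|$ for $|u|\ge\rho_k$, put $r_k=2^k\rho_k^2$, and set
$$
\chi(u):=\sum_{k\ge1}\Bigl(\sqrt{r_k^2+|u|^2}-r_k\Bigr).
$$
The $k$-th term is at most $\min\{|u|,|u|^2/r_k\}\le2^{-k}(1+g(u))$. It is asymptotic to $|u|$ at infinity, and its Hessian is positive definite and bounded by $1/r_k$.

An \emph{arc} is a pair $\omega=(\tau,\g)$, where $\tau\ge0$ and $\g:[0,\infty)\to\R^n$ is continuous and constant on $[\tau,\infty)$. Arcs form a Polish space for the convergence of $\tau$ and the locally uniform convergence of $\g$. If $\g$ is absolutely continuous, its control is $u=\dot\g-A\g$, and we set
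\begin{align*}
I(\omega)&=\int_0^\tau\bigl(\ell(\g)+g(u)\bigr)dt, & J(\omega)&=\phi(\tau)+I(\omega),\\
I'(\omega)&=\int_0^\tau\chi(u)\,dt, & J'(\omega)&=\sqrt{1+\tau^2}+I'(\omega).
\end{align*}
On all other arcs these functionals are $+\infty$. Since $\phi$ grows at least linearly, $J'\le C(1+J)$. By Tonelli's theorem on convex superlinear integrands, the four functionals are lower semicontinuous and the sets $\{J\le r,\ |\g(0)|\le r\}$ are compact. In particular, finite infima in (\ref{cost}) are attained and $c$ is lower semicontinuous.

A \emph{dynamical plan} is a finite positive measure $P$ on arcs with $\int J\,dP<\infty$. Its \emph{marginals} are the images of $P$ by $\g(0)$ and $\g(\tau)$. We say that $P$ is
\begin{itemize}
\item \emph{optimal} if it minimizes $\int J\,dP$ among dynamical plans with the same marginals;
\item \emph{selected} if it is optimal and minimizes $\int J'dP$ among the optimal ones;
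\item \emph{deterministic} if $\omega$ is $P$-almost everywhere a Borel function of $\g(0)$.
\end{itemize}
For $h>0$, an \emph{$h$-plan} is a finite positive measure $Q$ on $C([0,h];\R^n)$ with $\int I\,dQ<\infty$. The same terms apply to $h$-plans, with $I,I'$ in place of $J,J'$. We use the following standard facts. Except for (P3), they also hold for $h$-plans.

\smallskip
\noindent\textbf{(P1) Existence.} If some transport plan has finite cost, there is a selected dynamical plan, by Prokhorov's theorem and lower semicontinuity. By measurable selection of minimizing arcs, optimal dynamical plans are carried by minimizing arcs, and their endpoint laws are exactly the optimal transport plans.

\smallskip
\noindent\textbf{(P2) Restriction.} If $P$ is optimal (resp.\ selected) and $0\le\delta P_1\le P$ with $\delta>0$, then $P_1$ is optimal (resp.\ selected). Indeed, a competitor $\tilde P_1$ for $P_1$ gives the competitor $P+\delta(\tilde P_1-P_1)$ for $P$.

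\smallskip
\noindent\textbf{(P3) Truncation.} Let $P^h$ be the $h$-plan obtained by keeping the arcs with $\tau\ge h$ and restricting them to $[0,h]$. Let $Q$ be an $h$-plan with the same marginals as $P^h$. Continue each curve of $Q$ by a tail $(\tau-h,\g(h+\cdot))$ drawn from the conditional law of the tails of $P$ given $\g(h)$, and add back the arcs of $P$ with $\tau<h$. This gives a dynamical plan $P[Q]$ with the marginals of $P$ and the same law of $\tau$. Moreover $P[Q]^h=Q$ and
$$
\int J\,dP[Q]-\int J\,dP=\int I\,dQ-\int I\,dP^h ,
$$
and likewise for $J'$ and $I'$. Hence $P^h$ is optimal (resp.\ selected) if $P$ is.

\smallskip
\noindent\textbf{(P4) Splitting.} Let $E_1,E_2$ be disjoint Borel sets of arcs. Suppose that the first marginals of $P|_{E_1}$ and $P|_{E_2}$ have densities $f_1,f_2$ with $|\{f_1f_2>0\}|>0$. Choose $\delta>0$ and a compact set $S$ with $|S|>0$ on which $f_1,f_2\ge\delta$. Then the measures $P_i=(1_S/f_i)(\g(0))\,P|_{E_i}$ both have first marginal $1_S\Leb$, and $\delta(P_1+P_2)\le P$.

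\smallskip
\noindent\textbf{(P5) Matching.} Let $F_1,F_2$ be Borel maps into $\R^n$ such that $(F_1)_\sharp P_1$ and $(F_2)_\sharp P_2$ are not mutually singular. Then there is a nonzero measure $\Sigma$ on pairs, carried by $\{F_1(\omega_1)=F_2(\omega_2)\}$, whose projections are at most $P_1$ and $P_2$. One takes $\Sigma=\int P_1^z\otimes P_2^z\,d\nu(z)$, where $P_i^z$ is the disintegration of $P_i$ along $F_i$ and $\nu$ is the minimum of the two images.

\subsection{Excess mass}

For a finite positive measure $\nu$ on $\R^n$, set
$$
\Ex(\nu):=(\nu-\Leb)^+(\R^n)=\sup\Bigl\{\int\zeta\,d\nu-\int\zeta\,dx\ \Big|\ \zeta\in C_c(\R^n),\ 0\le\zeta\le1\Bigr\}.
$$
The second formula shows that $\Ex$ is lower semicontinuous for the narrow convergence.

\begin{lemma}\label{LEMexcess}
Let $S$ be compact. If $\nu_k\to1_S\Leb$ narrowly and $\Ex(\nu_k)\to0$, then $\nu_k\to1_S\Leb$ in total variation.
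\end{lemma}

\begin{proof}
Write $\nu_k\wedge\Leb=f_k\Leb$. The measure $\nu_k-f_k\Leb$ has mass $\Ex(\nu_k)$, so $f_k\Leb\to1_S\Leb$ narrowly. As $0\le f_k\le1$, we also have $f_k\to1_S$ weakly-$*$ in $L^\infty$. Thus $\int_Sf_k$ and $\int f_k$ both tend to $|S|$, and
$\|f_k-1_S\|_{L^1}=|S|-2\int_Sf_k+\int f_k\to0$.
\end{proof}

\section{A measure contraction inequality}\label{SCONTR}

In this section the horizon $h>0$ is fixed and curves are defined on $[0,h]$. Put
$$
\Lambda v:=\int_0^he^{-tA}v(t)\,dt .
$$
A \emph{weight} is a piecewise $C^1$ function $\theta:[0,h]\to[0,1]$. For a curve $\g$ with control $u$, we set
$$
F_\theta(\g):=\g(0)+\Lambda(\theta u)=\g(0)+\int_0^h\theta(t)\,\frac{d}{dt}\bigl(e^{-tA}\g(t)\bigr)\,dt .
$$
An integration by parts extends $F_\theta$ to a continuous linear map on $C([0,h];\R^n)$. Note that $F_0(\g)=\g(0)$ and $F_{1_{[0,\sigma]}}(\g)=e^{-\sigma A}\g(\sigma)$.

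\subsection{Exchanging two trajectories}

Let $\Gamma:=Me^{h\|A\|}$. A weight $\theta$ is \emph{admissible} if $\theta<1$ and, for every nonnegative $f\in L^2(0,h)$,
\begin{equation}\label{admissible}
\Gamma\iint_{0<r<r'<h}(r'-r)\bigl(1-\theta(r)\bigr)\theta(r')f(r)f(r')\,dr\,dr'\le\frac\alpha2\int_0^h\theta(1-\theta)f^2\,dt .
\end{equation}
When $\ell=0$, both sides vanish.

\begin{lemma}\label{LEMweights}
(i) There is $\lambda>0$ such that $se^{-\lambda t}$ is admissible for all $s\in(0,1/2]$.

(ii) There is $\sigma_0\in(0,h]$ such that, for all $\sigma\in(0,\sigma_0]$ and $\delta\in(0,1/2]$, the weight
$\delta\,1_{[0,\rho)}+(1-\delta)1_{[\rho,\sigma)}$ is admissible for every sufficiently small $\rho>0$.
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. In (i) we have $\theta(r')=\sqrt{\theta(r)\theta(r')}\,e^{-\lambda(r'-r)/2}$. By Young's convolution inequality, the left side of (\ref{admissible}) is at most $4\Gamma\lambda^{-2}\int\theta f^2$. The right side is at least $\frac\alpha4\int\theta f^2$, so any $\lambda$ with $\lambda^2\ge16\Gamma/\alpha$ works.

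In (ii), the factor $(1-\theta(r))\theta(r')$ vanishes if $r'\ge\sigma$. It equals $\delta(1-\delta)$ if $r$ and $r'$ both lie in $[0,\rho)$ or both lie in $[\rho,\sigma)$. By the Cauchy--Schwarz inequality, the left side of (\ref{admissible}) is therefore at most
$$
\Gamma\sigma\bigl(\delta(1-\delta)\sigma+\sqrt{\rho\sigma}\bigr)\int_0^\sigma f^2 .
$$
The right side is $\frac\alpha2\delta(1-\delta)\int_0^\sigma f^2$. It suffices to take $\Gamma\sigma_0^2\le\alpha/4$ and then $\rho$ small.
\end{proof}

We call a curve \emph{rigid} if it is the only minimizer of $I$ among the curves on $[0,h]$ with the same endpoints.

\begin{lemma}\label{LEMexchange}
Let $\theta$ be admissible. Let $\g_1,\g_2$ be curves with finite action $I$ and controls $u_1,u_2$, such that $F_\theta(\g_1)=F_\theta(\g_2)$. Set $v=u_2-u_1$. Let $\hat\g_1,\hat\g_2$ start from $\g_1(0),\g_2(0)$ with the controls $\hat u_1=u_1+(1-\theta)v$ and $\hat u_2=u_2-(1-\theta)v$. Then $\hat\g_1(h)=\g_2(h)$, $\hat\g_2(h)=\g_1(h)$, and
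\begin{equation}\label{exchange}
I(\hat\g_1)+I(\hat\g_2)\le I(\g_1)+I(\g_2).
\end{equation}
If $\theta v=0$ almost everywhere, then $\g_1(0)=\g_2(0)$. Otherwise:
\begin{itemize}
\item[(i)] $I'(\hat\g_1)+I'(\hat\g_2)<I'(\g_1)+I'(\g_2)$;
\item[(ii)] if equality holds in (\ref{exchange}), then $g$ is not strictly convex and $\hat\g_1$ is not rigid.
\end{itemize}
\end{lemma}

\begin{proof}
The hypothesis reads $\g_2(0)-\g_1(0)=-\Lambda(\theta v)$, which proves the assertion for $\theta v=0$. It also gives $\g_2-\g_1=a+b$, where
$$
a(t)=\int_0^te^{(t-r)A}(1-\theta)v\,dr,\qquad b(t)=-\int_t^he^{(t-r)A}\theta v\,dr .
$$
We have $\hat\g_1=\g_1+a$ and $\hat\g_2=\g_2-a=\g_1+b$. Since $b(h)=0$, the final points are exchanged.

The new controls are $\theta u_1+(1-\theta)u_2$ and $(1-\theta)u_1+\theta u_2$. Hence
\begin{equation}\label{gain}
g(\hat u_1)+g(\hat u_2)\le g(u_1)+g(u_2)-\alpha\,\theta(1-\theta)|v|^2 .
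\end{equation}
If $\ell=0$, this proves (\ref{exchange}). If $\ell\neq0$, then $v\in L^2$ by strong convexity, and
$$
\ell(\g_1+a)+\ell(\g_1+b)-\ell(\g_1)-\ell(\g_1+a+b)\le M|a||b| .
$$
By Fubini's theorem, $M\int|a||b|\,dt$ is at most the left side of (\ref{admissible}) with $f=|v|$. So (\ref{exchange}) holds with a gain of at least $\frac\alpha2\int\theta(1-\theta)|v|^2$.

Now suppose that $\theta v\ne0$. Since $\theta<1$, the set $Z=\{t\mid\theta(1-\theta)v\ne0\}$ has positive measure, and (i) follows from the strict convexity of $\chi$.

Equality in (\ref{exchange}) forces $\ell=0$, and it forces $g$ to be affine on the segment $[u_1(t),u_2(t)]$ for almost every $t\in Z$. In particular $g$ is not strictly convex. The condition $\Lambda(\zeta v)=0$ consists of $n$ linear equations, so it has a nonzero scalar solution $\zeta$ with $|\zeta|\le\theta(1-\theta)1_Z$. The controls $\hat u_1\pm\zeta v$ take values in the same segments. They give two different curves with the endpoints of $\hat\g_1$, and the mean of their actions is $I(\hat\g_1)$. Thus $\hat\g_1$ is not rigid.
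\end{proof}

\subsection{The inequality}

Set $\beta:=Mh^2e^{2h\|A\|}/\alpha$ if $\ell\ne0$ and $\beta:=0$ if $\ell=0$. Let $\kappa:=n(1+\beta/2)$.

\begin{proposition}\label{PROPmain}
Let $\nu_0,\nu_1$ be the marginals of some $h$-plan. Assume that they have compact support and that $\nu_0\le\Leb$. Then there is a selected $h$-plan $Q$ with these marginals such that, for every finite family of admissible weights,
\begin{equation}\label{MC}
\sum_j\Ex\bigl((F_{\theta_j})_\sharp Q\bigr)\le\kappa\,\nu_0(\R^n)\,\Bigl\|\sum_j\theta_j\Bigr\|_\infty .
\end{equation}
\end{proposition}

\begin{proof}
Since $F_\theta$ is continuous and $\Ex$ is lower semicontinuous, (\ref{MC}) passes to narrow limits of plans. The constant $\kappa$ and the class of admissible weights depend on $g$ only through $\alpha$. So we may argue by approximation of $g$.

In Steps 1 to 3 we assume that $g$ is regular with $D^2g\ge\alpha\,\Id$. As the horizon is fixed, it is harmless for such a $g$ to take negative values.

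\smallskip
\noindent\emph{Step 1: the extremals.} Any two points $x,y$ are joined by a unique minimizer $\g_{x,y}$ of $I$. Let $u_{x,y}$ be its control and $c_h(x,y)$ its action. With $p=\nabla g(u_{x,y})$, it solves the Hamiltonian system
\begin{equation}\label{hamsys}
\dot\g=A\g+(\nabla g)^{-1}(p),\qquad\dot p=-A^*p+\nabla\ell(\g).
\end{equation}
This vector field is $C^1$. It is complete, because either the second equation is linear in $p$ alone or the whole field is Lipschitz. By convexity, every solution is a minimizer. Hence $(x,p(0))\mapsto(x,\g(h))$ is a $C^1$ bijection.

It is a diffeomorphism. Indeed, a solution $(\eta,q)$ of the linearized system with $\eta(0)=\eta(h)=0$ satisfies
$$
0=\bigl[\langle q,\eta\rangle\bigr]_0^h=\int_0^h\bigl(\langle(D^2g)^{-1}q,q\rangle+\langle D^2\ell\,\eta,\eta\rangle\bigr)dt ,
$$
so that $q=0$. Therefore $\g_{x,y}$ and $u_{x,y}$ are $C^1$ functions of $(x,y)$ with values in $C([0,h];\R^n)$. Also $c_h$ is $C^1$, and $y\mapsto\nabla_xc_h(x,y)=-p(0)$ is injective.

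\smallskip
\noindent\emph{Step 2: the Jacobians.} Fix $y$ and set $\Phi_j(x)=F_{\theta_j}(\g_{x,y})$ and $\Theta=\|\sum_j\theta_j\|_\infty$. We claim that, at every $x$,
\begin{equation}\label{jac}
\sum_j\bigl(1-|\det D\Phi_j(x)|\bigr)^+\le\kappa\,\Theta .
\end{equation}
Let $\mathcal H$ be $L^2([0,h];\R^n)$ with the norm $\|v\|^2=\int\langle D^2g(u_{x,y})v,v\rangle\,dt$, and let $R:=-\partial_xu_{x,y}:\R^n\to\mathcal H$. Differentiating $x+\Lambda u_{x,y}=e^{-hA}y$ gives
$$
\Lambda R=\Id,\qquad D\Phi_j=\Id-X_j,\quad\text{where }X_j:=\Lambda\theta_jR .
$$
For $v\in\mathcal H$, put $\eta_v(t)=-\int_t^he^{(t-r)A}v(r)\,dr$ and consider the quadratic form
$$
\mathcal B(v)=\|v\|^2+\int_0^h\langle D^2\ell(\g_{x,y})\eta_v,\eta_v\rangle\,dt .
$$
By the choice of $\beta$, we have $\|v\|^2\le\mathcal B(v)\le(1+\beta)\|v\|^2$.

If $v\in\ker\Lambda$, then $\eta_v$ vanishes at $0$ and $h$, and (\ref{hamsys}) gives
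$$
\int_0^h\bigl(\langle\nabla g(u_{x,y}),v\rangle+\langle\nabla\ell(\g_{x,y}),\eta_v\rangle\bigr)dt=0 .
$$
We differentiate this identity in $x$, using $\g_{x,y}(t)=e^{(t-h)A}y+\eta_{u_{x,y}}(t)$. We find that the range of $R$ is $\mathcal B$-orthogonal to $\ker\Lambda$. For any $v\in\mathcal H$ we have $v-R\Lambda v\in\ker\Lambda$, and therefore
$$
\|R\Lambda v\|^2\le\mathcal B(R\Lambda v)\le\mathcal B(v)\le(1+\beta)\|v\|^2 .
$$
Give $\R^n$ the scalar product that makes $R$ an isometry, and denote adjoints by $\dagger$. The last inequality says that $\Lambda$ has norm at most $\sqrt{1+\beta}$.

Complexify, and choose an orthonormal basis $(\xi_i)$ in which $X_j$ is triangular. Its eigenvalues are $\lambda_{ji}=\langle\theta_jR\xi_i,\Lambda^\dagger\xi_i\rangle_{\mathcal H}$. Multiplication by $\theta_j$ is a nonnegative self-adjoint operator on $\mathcal H$, so
$$
\sum_i|\lambda_{ji}|\le\frac12\operatorname{tr}\bigl(R^\dagger\theta_jR+\Lambda\theta_j\Lambda^\dagger\bigr).
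$$
The right side is linear in $\theta_j$. Summing over $j$ yields
$$
\sum_{j,i}|\lambda_{ji}|\le\frac\Theta2\operatorname{tr}\bigl(R^\dagger R+\Lambda\Lambda^\dagger\bigr)\le\frac\Theta2\bigl(n+n(1+\beta)\bigr)=\kappa\,\Theta .
$$
Since $|\det(\Id-X_j)|\ge1-\sum_i|\lambda_{ji}|$, the claim (\ref{jac}) follows.

\smallskip
\noindent\emph{Step 3: an optimal plan satisfying (\ref{MC}) for regular $g$.} Suppose first that $\nu_1$ is carried by finitely many points $y_i$. Let $Q$ be optimal and let $G$ be the support of its endpoint law. As $c_h$ is continuous, \cite[Theorem 5.10]{villani} gives
\begin{equation}\label{monotone}
c_h(x,y)+c_h(x',y')\le c_h(x,y')+c_h(x',y)\qquad\forall\,(x,y),(x',y')\in G .
\end{equation}
Let $S_i=\{x\mid(x,y_i)\in G\}$. For $i\ne i'$, (\ref{monotone}) shows that $c_h(\cdot,y_i)-c_h(\cdot,y_{i'})$ is constant on $S_i\cap S_{i'}$. The gradient of this function never vanishes, so $|S_i\cap S_{i'}|=0$. After removing a null set, the $S_i$ are disjoint and $Q$ sends $x\in S_i$ along $\g_{x,y_i}$.

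Define $\Phi_j$ on $\bigcup_iS_i$ by $\Phi_j(x)=F_{\theta_j}(\g_{x,y_i})$ for $x\in S_i$. This map is injective. Indeed, if two distinct points had the same image, then (\ref{exchange}) would be strict by Lemma \ref{LEMexchange}(ii), contrary to (\ref{monotone}). The area formula and the bound $\nu_0\le\Leb$ now give
$$
(\Phi_j)_\sharp\bigl(\min\{1,|\det D\Phi_j|\}\,\nu_0\bigr)\le\Leb .
$$
Hence $\Ex((\Phi_j)_\sharp\nu_0)\le\int(1-|\det D\Phi_j|)^+d\nu_0$, and (\ref{MC}) follows from (\ref{jac}).

For a general $\nu_1$, take finitely supported approximations with the same mass, carried by a fixed compact set. A subsequence of their optimal endpoint laws converges to an optimal one \cite[Theorem 5.20]{villani}. The $h$-plans converge as well, because $\g_{x,y}$ is continuous in $(x,y)$.

\smallskip
\noindent\emph{Step 4: the control cost $g+\varepsilon\chi$.} Return to a general $g$ and fix $\varepsilon>0$. Write $g-\frac\alpha2|\cdot|^2=\sup_{i\ge1}l_i$ with $l_i$ affine, and set
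$$
\bar g_k=\varepsilon\chi+\frac\alpha2|\cdot|^2+\max_{i\le k}l_i,\qquad
g_k=\varepsilon\chi+\frac\alpha2|\cdot|^2+\frac1k\log\Bigl(\frac1k\sum_{i\le k}e^{kl_i}\Bigr).
$$
Each $g_k$ is regular with $D^2g_k\ge\alpha\,\Id$. Moreover
$$
\bar g_k-\frac{\log k}{k}\le g_k\le\bar g_k,\qquad\bar g_k\uparrow g+\varepsilon\chi .
$$
Let $I_k,\bar I_k$ be the actions associated with $g_k,\bar g_k$, and let $Q_k$ be given by Step 3 for $g_k$. For every $h$-plan $Q'$ with marginals $\nu_0,\nu_1$, we have $\int I_k\,dQ_k\le\int(I+\varepsilon I')\,dQ'$.

Since $g_k\ge\bar g_1-1$ and $\bar g_1$ is superlinear, the sequence $(Q_k)$ is tight. Let $Q^\varepsilon$ be a limit point. For each fixed $k_0$, the lower semicontinuity of $\bar I_{k_0}$ gives $\int\bar I_{k_0}\,dQ^\varepsilon\le\int(I+\varepsilon I')\,dQ'$. We let $k_0\to\infty$ and use monotone convergence. Thus $Q^\varepsilon$ minimizes $\int(I+\varepsilon I')$, and it satisfies (\ref{MC}).

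\smallskip
\noindent\emph{Step 5: conclusion.} Let $Q'$ be selected. We have
$$
\int(I+\varepsilon I')\,dQ^\varepsilon\le\int(I+\varepsilon I')\,dQ',\qquad\int I\,dQ'\le\int I\,dQ^\varepsilon .
$$
It follows that $\int I'dQ^\varepsilon\le\int I'dQ'$, and that $\int I\,dQ^\varepsilon\to\int I\,dQ'$ as $\varepsilon\to0$. So the family $(Q^\varepsilon)_{\varepsilon\le1}$ is tight, and any limit point as $\varepsilon\to0$ is selected and satisfies (\ref{MC}).
\end{proof}

\section{Proof of Theorems \ref{THM1} and \ref{THM2}}\label{SPROOF}

\subsection{Mass does not split before a fixed time}

\begin{proposition}\label{PROPfixed}
Let $Q$ be an optimal $h$-plan with absolutely continuous first marginal. Assume that
\begin{itemize}
\item[(a)] $Q$ is selected, or
\item[(b)] every optimal $h$-plan with the marginals of $Q$ is carried by rigid curves.
\end{itemize}
Then $Q$ is deterministic, and it is the only selected $h$-plan with its marginals.
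\end{proposition}

\begin{proof}
First, $\g$ is $Q$-almost everywhere a function of its two endpoints. In case (b) this follows from rigidity. In case (a), draw two curves independently given the endpoints, and replace them by their midpoint. This does not increase $\int I$, and it decreases $\int I'$ unless the two curves agree almost surely.

Suppose that $\g(h)$ is not a function of $\g(0)$. Then (P4) applies to the sets $\{\g(h)\in D_i\}$ for some pair of disjoint closed balls $D_1,D_2$. We obtain $h$-plans $Q_1,Q_2$ with first marginal $1_S\Leb$, ending in $D_1,D_2$ respectively, and such that $\delta(Q_1+Q_2)\le Q$. Let $\tilde Q_i$ be the plan given by Proposition \ref{PROPmain} for the marginals of $Q_i$. By (P2), the plan
$$
Q':=Q+\delta\bigl(\tilde Q_1+\tilde Q_2-Q_1-Q_2\bigr)\ \ge\ \delta\bigl(\tilde Q_1+\tilde Q_2\bigr)
$$
is optimal, and it is selected in case (a).

Take $\theta=se^{-\lambda t}$ as in Lemma \ref{LEMweights}(i). Inequality (\ref{MC}) for this single weight gives $\Ex((F_\theta)_\sharp\tilde Q_i)\le\kappa|S|s$. As $s\to0$, we have $F_\theta(\g)\to\g(0)$. By Lemma \ref{LEMexcess}, both measures $(F_\theta)_\sharp\tilde Q_i$ tend to $1_S\Leb$ in total variation. Fix $s$ so small that they are not mutually singular, and let $\Sigma$ be given by (P5).

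For $\Sigma$-almost every pair we have $F_\theta(\g_1)=F_\theta(\g_2)$ and $\g_1(h)\ne\g_2(h)$. The controls must differ, since otherwise the initial points, and then the curves, would coincide. As $\theta>0$, assertions (i) and (ii) of Lemma \ref{LEMexchange} apply.

In $Q'$, replace the pairs $(\g_1,\g_2)$ distributed according to $\delta\Sigma$ by $(\hat\g_1,\hat\g_2)$. The resulting plan $Q''$ has the same marginals. By (\ref{exchange}) it is optimal, and equality holds in (\ref{exchange}) for $\Sigma$-almost every pair. By (i), $\int I'dQ''<\int I'dQ'$, which contradicts (a). By (ii), $Q''$ gives positive mass to curves that are not rigid, which contradicts (b). Hence $Q$ is deterministic.

Finally, let $Q^\circ$ be a selected plan with the marginals of $Q$. Then $(Q+Q^\circ)/2$ also satisfies (a) or (b), so it is deterministic. Thus $Q=Q^\circ$.
\end{proof}

\subsection{Mass does not collapse instantaneously}

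\begin{proposition}\label{PROPcollapse}
Let $Q$ be a selected $h$-plan with compactly supported marginals and with first marginal $1_S\Leb$, where $S$ is compact. Then the image of $Q$ by $\g\mapsto\g(\sigma)$ tends to $1_S\Leb$ in total variation as $\sigma\to0$.
\end{proposition}

\begin{proof}
By Proposition \ref{PROPfixed}, $Q$ is the plan of Proposition \ref{PROPmain}, so it satisfies (\ref{MC}). Write $\Ex[\theta]=\Ex((F_\theta)_\sharp Q)$. If weights $\theta_k$ converge almost everywhere to a weight $\theta$, then $F_{\theta_k}\to F_\theta$ on absolutely continuous curves. Hence
\begin{equation}\label{lsc}
\Ex[\theta]\le\liminf_{k}\Ex[\theta_k].
\end{equation}

We claim that $\Ex[1_{[0,\sigma]}]\to0$ as $\sigma\to0$. If not, there is $\varepsilon>0$ such that $\Ex[1_{[0,\sigma]}]>\varepsilon$ for arbitrarily small values of $\sigma$. Let $\sigma_1\le\sigma_0$ be such a value, and proceed by induction.

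Given $\sigma_j$, use (\ref{lsc}) to choose $0<\delta_j\le2^{-j}$ with $\Ex[(1-\delta_j)1_{[0,\sigma_j]}]>\varepsilon$. By (\ref{lsc}) and Lemma \ref{LEMweights}(ii), there is then $\rho_j\in(0,\sigma_j)$ such that
$$
\theta_j:=\delta_j1_{[0,\rho_j)}+(1-\delta_j)1_{[\rho_j,\sigma_j)}
$$
is admissible and $\Ex[\theta_j]>\varepsilon$. Finally choose $\sigma_{j+1}<\rho_j$ with $\Ex[1_{[0,\sigma_{j+1}]}]>\varepsilon$.

The intervals $[\rho_j,\sigma_j)$ are disjoint, so $\sum_j\theta_j\le2$. Then (\ref{MC}) gives $N\varepsilon\le2\kappa|S|$ for every integer $N$, which is absurd. This proves the claim.

By Lemma \ref{LEMexcess}, the image of $Q$ by $e^{-\sigma A}\g(\sigma)$ tends to $1_S\Leb$ in total variation. We conclude because $(e^{\sigma A})_\sharp(1_S\Leb)\to1_S\Leb$ in total variation.
\end{proof}

\subsection{End of the proofs}

Let $P$ be a dynamical plan from $\mu_0$ to $\mu_1$. For Theorem \ref{THM1} we assume that $P$ is selected. For Theorem \ref{THM2} we only assume that it is optimal. We show that $P$ is deterministic in both cases.

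\smallskip
\noindent\emph{The truncations.} For every $h>0$, the plan $P^h$ is deterministic and selected. In the first case this follows from (P3) and Proposition \ref{PROPfixed}(a). In the second case we check condition (b). Let $Q$ be an optimal $h$-plan with the marginals of $P^h$. Then $P[Q]$ is optimal, so $Q$-almost every curve is the initial part of a minimizing arc. If such a curve were not rigid, a concatenation would give a second minimizing arc with the same endpoints and duration. This is excluded by the hypothesis of Theorem \ref{THM2}.

\smallskip
\noindent\emph{The duration.} Suppose that $\tau$ is not a function of $\g(0)$. Then there are rational numbers $0<h'<h$ and $r>0$ such that (P4) applies to
$$
E_1=\{\tau\le h'\},\qquad E_2=\{\tau\ge h,\ |\g(h)|\le r\}.
$$
We obtain $P_1,P_2$, carried by $E_1,E_2$, with first marginal $1_S\Leb$ and with $\delta(P_1+P_2)\le P$. Since $\delta P_2^h\le P^h$, the $h$-plan $P_2^h$ is selected. By Proposition \ref{PROPcollapse}, there is $\sigma\in(0,h-h')$ such that the image of $P_2$ by $\g(\sigma)$ is not singular with respect to $1_S\Leb$. So (P5) provides a nonzero measure $\Sigma$ on pairs of arcs $(\tau_1,\g_1),(\tau_2,\g_2)$ satisfying
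$$
\g_2(\sigma)=\g_1(0),\qquad\tau_2-\tau_1>\sigma .
$$

Replace each such pair by two new arcs. The first follows $\g_2$ during $[0,\sigma]$ and then the whole of $\g_1$. The second is $(\tau_2-\sigma,\g_2(\sigma+\cdot))$. The two initial points and the two final points are the same as before, up to order. The sums of the actions $I$ and $I'$ do not change, because the problem is autonomous.

The new durations $\tau_1+\sigma$ and $\tau_2-\sigma$ lie strictly between $\tau_1$ and $\tau_2$, and they have the same sum. Hence the sum of the terms $\phi(\tau)$ does not increase, and it decreases if $\phi$ is strictly convex. The sum of the terms $\sqrt{1+\tau^2}$ always decreases. Making this replacement on $\delta\Sigma$ contradicts the choice of $P$ in both cases.

\smallskip
\noindent\emph{Conclusion.} We have shown that $\tau$ is a function of $\g(0)$, and that on $\{\tau\ge h\}$ the same is true of $\g|_{[0,h]}$ for each rational $h>0$. By continuity of $\g$, the plan $P$ is deterministic. With (P1), this gives an optimal transport map.

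The average of two selected plans is selected, hence deterministic, so the selected plan is unique. Under the hypotheses of Theorem \ref{THM2}, the same argument shows that the optimal dynamical plan is unique. Theorem \ref{THM2} then follows from (P1).

\smallskip
\noindent\emph{The feedback.} Let $P$ be the selected plan and let $t>0$. By (P3), the plan $P[P^t]$ is selected, so it equals $P$. Thus, on $\{\tau\ge t\}$, the tail after time $t$ is conditionally independent of $\g|_{[0,t]}$ given $\g(t)$. The tail is also a function of $\g(0)$. It is therefore a function of $\g(t)$.

Define $u(t,\omega)=\lim_{k\to\infty}k\bigl(\g(t+1/k)-\g(t)\bigr)-A\g(t)$, with the value $0$ where the limit does not exist. This is a Borel version of the control. For each $t>0$, it is $P$-almost everywhere on $\{\tau>t\}$ a function of $\g(t)$. The measure $dt\otimes P$ is finite on $\{t<\tau\}$, and $u$ is integrable for it. Let $\bar u$ be the conditional expectation of $u$ given $(t,\g(t))$ under this measure. By Fubini's theorem, $u(t,\omega)=\bar u(t,\g(t))$ almost everywhere. This completes the proof of Theorem \ref{THM1}. \qed

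\subsection{Proof of the corollaries}

Consider Corollary \ref{COR1}. The reachable sets of a linear system do not change when $K$ is replaced by its convex hull \cite[Chapter 2]{lm}. So we may assume that $K$ is convex, and we take $g=\iota_K$ and $\ell=0$.

For $p<\infty$, the choice $\phi(t)=t^p$ gives $c=\Tm^p$, and Theorems \ref{THM1} and \ref{THM2} apply. For $p=\infty$, the infimum $t_*$ is attained by a plan, since $\Tm$ is lower semicontinuous. Theorem \ref{THM1} with $\phi=\iota_{[0,t_*]}$ then gives a transport map with $\Tm(x,T(x))\le t_*$ almost everywhere.

For Corollary \ref{COR2}, apply both theorems with
$$
\phi=\iota_{\{1\}},\qquad\ell(x)=\tfrac12\langle x,Wx\rangle,\qquad g(u)=\tfrac12\langle u,Uu\rangle+\iota_K(u).
$$
If $K$ is compact, the cost is finite exactly on the closed set $\{y\in e^Ax+\mathcal R\}$, and it is bounded on compact subsets of that set. By Strassen's theorem \cite[Theorem 11]{strassen}, some plan is carried by this set if and only if (\ref{hall}) holds. \qed

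\section{Examples}\label{SEXAMPLES}

\subsection{The double integrator}\label{DOUBLE}

Let $\dot x_1=x_2$ and $\dot x_2=u$, with $|u|\le1$. The minimum time is discontinuous. It vanishes from $(0,1)$ to itself, while it is at least $2$ from $(0,1)$ to $(-\varepsilon,1)$, because the velocity has to become negative.

For $x$ near $(0,0)$ and $y$ near $(1,0)$, the optimal control is $+1$ and then $-1$. With $z_\pm(x)=x_1\pm x_2^2/2$, one finds
$$
\Tm(x,y)=2\sqrt{z_+(y)-z_-(x)}-x_2-y_2 .
$$
So $\nabla_x\Tm$ depends on $y$ only through $z_+(y)$, and the twist condition fails. Trajectories from a common point branch at their switching times. Trajectories to the point $(1,0)$ merge on the switching curve, and for every small $t>0$ they carry an open set into that curve at time $t$. Hence the usual measure contraction property fails.

Nevertheless, let $\mu_0\ll\mathcal L^2$ and $\mu_1$ have compact support. The function $\Tm$ is locally bounded, so Corollary \ref{COR1} gives an optimal map for every $p\in[1,\infty]$, and this map is unique for $1<p<\infty$.

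\subsection{The convexity of the time penalty}

Take $n=m=1$, $A=0$, $B=1$, $g=\iota_{\{1\}}$, $\ell=0$, and the non-convex penalty $\phi=\iota_{\{1,2\}}$. Let $\mu_0$ be uniform on $[0,1/2]$, and let $\mu_1$ be the average of its translates by $1$ and by $2$. The only plan of finite cost splits every point into two halves. So convexity cannot be omitted from (H2).

\subsection{A nonlinear system}

Ambrosio, Kirchheim and Pratelli \cite{akp} describe a Borel set of positive measure in $\R^3$ and a Borel field $\xi$ of nonzero vectors on it, such that the segments $[x,x+\xi(x)]$ are pairwise disjoint. By Lusin's theorem, this set has a compact, totally disconnected subset $S$ of positive measure on which $\xi$ is continuous. The union $Z$ of the corresponding segments is homeomorphic to $S\times[0,1]$, so its connected components are the segments.

Let $V\ge0$ be a smooth function that vanishes exactly on $Z$. Consider the minimum time cost in $\R^4$ for the system
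$$
\dot x=u,\qquad\dot w=V(x),\qquad|u|\le1 .
$$
Let $\mu_0$ be uniform on $S\times[0,1]$. Let $\mu_1$ be the average of $\mu_0$ and of its image by $(x,w)\mapsto(x+\xi(x),w)$.

The variable $w$ cannot decrease, and it has the same law under $\mu_0$ and $\mu_1$. So it is constant along almost every trajectory of a plan of finite cost, and such a trajectory stays on one segment. It follows that there is exactly one plan of finite cost, and that this plan splits every point. Thus Corollary \ref{COR1} does not extend to all smooth control-affine systems.

\section{Final comments}\label{SCOMMENTS}

Theorem \ref{THM1} also covers fuel costs with bounded thrust, such as $g(u)=\sum_i|u_i|+\iota_K(u)$ with $K$ compact and convex and $\ell=0$. It covers LQ costs with a free final time penalized by $\phi(t)=t$ as well. The strict convexity of $\phi$ cannot be omitted from Theorem \ref{THM2}, as the non-uniqueness for the distance cost on the line shows. For $A=0$, the argument gives another proof of the existence theorem of \cite{cdp}, without any decomposition into transport rays.

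The strong convexity of $g$ is used when $\ell\ne0$, to absorb the state cost in Lemma \ref{LEMexchange} and to bound $\mathcal B$ in Proposition \ref{PROPmain}. We do not know whether it can be removed; this would include costs such as that of Fuller's problem. State constraints are not treated. Finally, unlike \cite{hpr}, we make no assertion on the continuity of $T$, and the feedback of Theorem \ref{THM1} is only shown to be Borel.

\end{document}
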